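# Function Values Cannot Replace Subgradients: An Exponential Separation for Deterministic Difference-of-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-gradient methods replace each subgradient by a vector computed from function values. We prove that, without randomization, this replacement has an exponential cost. Let $f$ be a difference of two convex functions on $\mathbb R^n$ whose Lipschitz constants add up to at most $L$. With subgradients, a Goldstein stationary point of tolerance $\varepsilon$ can be found deterministically at a cost that is polynomial in $L/\varepsilon$ and independent of $n$. We show that, for every $\varepsilon<L$, a deterministic adaptive method that uses function values needs $(L/\varepsilon)^{\Omega(n)}$ evaluations. For $\varepsilon\le L/2$ this matches grid search up to the constant in the exponent. The bound already holds for computing one approximate subgradient. A superpolynomial bound remains when each query reveals $f$ on a whole line, or on an affine subspace of dimension up to $n/\log^2 n$. For $n\ge3$, no deterministic discrete gradient with a bounded number of evaluations satisfies the standard consistency assumption on this class. In contrast, $O(n\log(nL/\varepsilon))$ evaluations give an approximate subgradient if the two convex components can be evaluated separately. The lower bounds are proved by semi-discrete optimal transport.

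*AMS Subject Classification: 90C56, 90C60, 49J52, 52A41.*

## 1 Introduction

In many optimization problems the objective can be evaluated, but its derivatives are unavailable. The usual response is to take a first-order method and estimate the derivatives from function values. For objectives with a Lipschitz gradient, this multiplies the cost by about the dimension $n$.

The **Discrete Gradient** (DG) of Bagirov, Karasözen and Sezer [4] carries this plan over to nonsmooth functions, at a price of $n+2$ evaluations per vector. Recently, Kimiaei, Babaie-Kafaki and Aminifard [11] used it to obtain a derivative-free version of the descent subgradient method of [16]. Their convergence analysis, like that of [4], assumes that discrete gradients are close to subgradients. They point out that this assumption, called (A2), does not follow from Lipschitz continuity. This leaves a basic question open. When a deterministic subgradient method is efficient, can some discrete gradient take the place of the subgradient at a moderate cost?

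The known complexity results fall into two groups, and neither answers this question.

- In the first group, function values cost only a polynomial factor. For convex minimization, the deterministic cost is nearly quadratic in $n$ at high accuracy; see Kerger [10] and the references there. With randomization, the overhead is about $n$, both for convex functions [15] and for Goldstein stationarity of arbitrary Lipschitz functions [14].

- In the second group, the problem is hard even with subgradients. Jordan et al. [9] ruled out dimension-free deterministic methods for general Lipschitz functions. Kornowski [13] and Ding and Yuan [6] raised the lower bound to about $(cL/\varepsilon)^{n/2}$, for a constant $c>0$. These bounds hold for every local oracle, so they do not distinguish values from subgradients.

Between the two groups lie the **Difference-of-Convex** (DC) functions with Lipschitz components. Kong and Lewis [12] showed that a deterministic subgradient method has dimension-free polynomial complexity on this class. It is therefore the natural class on which to test discrete gradients.

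### 1.1 Our Contribution

We answer the question in the negative. Write $f=\varphi-\psi$, where $\varphi$ and $\psi$ are convex and their Lipschitz constants add up to at most $L$.

- Every deterministic method needs $(L/\varepsilon)^{\Omega(n)}$ values of $f$ to find a Goldstein stationary point, or to approximate one Goldstein subgradient (Theorem 3). The bound is exponential for every nontrivial tolerance $\varepsilon<L$, and the method may be arbitrarily adaptive.

- Exact line searches and exact directional derivatives do not restore polynomial complexity. If each query reveals $f$ on an affine subspace of dimension $k$, then $2^{\Omega(\min\{\sqrt n,\,n/k\})}$ queries are needed at a tolerance of order $L/n$ (Theorem 4).

- For $n\ge3$, every deterministic discrete gradient with a bounded number of evaluations violates (A2) on some DC function (Theorem 5).

- The obstacle disappears when $\varphi$ and $\psi$ can be evaluated separately (Theorem 6).

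The table shows the separation for tolerance $\varepsilon=L/2$, Goldstein radius $\delta$, and initial gap $2\delta L$.

| Information | Method | Oracle calls |
|---|---|---|
| values and subgradients of $f$ | deterministic [12] | $O(1)$ |
| values of $f$ | randomized [14] | $O(n)$ |
| values of $\varphi$ and $\psi$ | deterministic (Theorem 6) | $O(n\log n)$ |
| values of $f$ | any deterministic (Theorem 3) | at least $\frac12(4/3)^{n/2}-2$ |

As in [6, 9, 13], we use a resisting oracle, a hidden direction of increase, and a truncation from below. The hard functions in [6, 13] are minima of one branch per query. The natural DC decomposition of such a minimum has a Lipschitz constant that grows with the number of queries, and by [12] some growth is unavoidable for their oracles. The new step here is to keep this constant bounded. Optimal transport gives a convex function whose subdifferential has large volume at every query point. From it we construct two convex functions that agree at the queries and have opposite slopes along one direction. A qualitative ancestor of this step is Zajíček's theorem [21] that the nondifferentiability points of a convex function lie on countably many DC hypersurfaces. We need a single hypersurface, with a quantitative bound.

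### 1.2 Organization of the Study

Section 2 fixes the problem and collects the tools. Section 3 constructs the pairs of convex functions. Section 4 derives the lower bounds. Section 5 gives the method based on component values, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Problem Formulation

Throughout, $n\ge2$, norms are Euclidean, $B(x,r)$ is a closed ball, and $B=B(0,1)$. Define
$$
\mathrm{DC}(L):=\{\varphi-\psi \mid \varphi,\psi:\mathbb R^n\to\mathbb R \text{ convex},\ \operatorname{Lip}\varphi+\operatorname{Lip}\psi\le L\}.
$$
The Clarke subdifferential of $f=\varphi-\psi$ satisfies $\partial f(x)\subset\partial\varphi(x)-\partial\psi(x)$; see [5]. The Goldstein subdifferential is
$$
\partial_\delta f(x):=\operatorname{conv}\bigcup_{y\in B(x,\delta)}\partial f(y).
$$
Here $\delta>0$ is the radius and $\varepsilon\in(0,L)$ is the tolerance. The two letters have the opposite roles in [11]. We study two tasks for $f\in\mathrm{DC}(L)$.

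- **(G)** Given $x$, return a vector within distance $\varepsilon$ of $\partial_\delta f(x)$.
- **(S)** Given $x_0$ with $f(x_0)-\inf f\le\Delta$, return $x$ with $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$.

Both tasks are trivial when $\varepsilon\ge L$.

**Oracles.** The *value oracle* returns the exact value $f(y)$ at any $y\in\mathbb R^n$. The *$k$-subspace oracle* returns the whole restriction of $f$ to any affine subspace of dimension at most $k$. For $k=1$ it provides exact line searches and all one-sided derivatives along the line. A deterministic method knows all the parameters and may use previous answers in any way. It *solves a task with $T$ calls* if, for every admissible $f$, it returns a correct answer after at most $T$ calls.

### 2.2 Tools from Convex Geometry

Let $\omega_m$ be the volume of the $m$-dimensional unit ball, and put $\mu(A):=\operatorname{vol}(A)/\omega_n$. Let $\sigma$ be the uniform probability measure on the unit sphere, so that $\sigma(E)=\mu([0,1]E)$. For a compact convex set $K$, put $h_K(y):=\max_{g\in K}g^\top y$. We use three classical results.

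- **(F1)** (Brunn–Minkowski [18].) For nonempty compact sets, $\mu(\frac12(A+A'))\ge\sqrt{\mu(A)\mu(A')}$.
- **(F2)** (Blaschke–Santaló [18].) If $K=-K$ is a convex body and $K^\circ:=\{y\mid h_K(y)\le1\}$, then $\mu(K)\mu(K^\circ)\le1$.
- **(F3)** (Grünbaum [8].) A closed half-space containing the centroid of a convex body contains at least the fraction $1/\mathrm e$ of its volume.

The next estimates are also standard. Part (i) goes back to Stein [19].

**Lemma 1 (Volume estimates).**

(i) *Every convex body $C\subset B$ contains a set $z+K$, where $K=-K\subset B$ is a convex body with $\mu(K)\ge2^{-n}\mu(C)$.*

(ii) *If $W$ is a linear subspace of dimension $d$, then $\mu\{g\in B\mid \operatorname{dist}(g,W)\le\frac12\}\le2^{d-n/2}$. The same bound holds for the $\sigma$-measure of the unit vectors in this set.*

(iii) *For $m\ge1$, we have $\omega_{m-1}\le\sqrt m\,\omega_m$.*

*Proof.* (i) By Fubini's theorem, $\int\mu(C\cap(2z-C))\,d\mu(z)=2^{-n}\mu(C)^2$. The integrand vanishes outside $C$, so it is at least $2^{-n}\mu(C)$ for some $z$. Take $K=(C-z)\cap(z-C)$. If $y\in K$, then $z\pm y\in B$, and hence $y\in B$.

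(ii) The set lies in a product of balls of volume $2^{d-n}\omega_d\omega_{n-d}$. The product of the two unit balls lies in $\sqrt2B$, so $\omega_d\omega_{n-d}\le2^{n/2}\omega_n$. The set is star-shaped about the origin, which gives the bound for $\sigma$.

(iii) The case $m=1$ is clear. For $m\ge2$,
$$
\frac{\omega_m}{\omega_{m-1}}=\int_{-1}^1(1-t^2)^{(m-1)/2}dt\ge\frac2{\sqrt m}\Big(1-\frac1m\Big)^{(m-1)/2}\ge\frac1{\sqrt m}.\qquad\square
$$

## 3 Convex Functions with Equal Values and Opposite Slopes

### 3.1 Ambiguous Sets and Transport Cells

Let $v$ be a unit vector and $0<a<1$. We call $S\subset\mathbb R^n$ **$(v,a)$-ambiguous** if there are convex $1$-Lipschitz functions $\varphi^+,\varphi^-$ on $\mathbb R^n$ such that
$$
\varphi^+=\varphi^-\ \text{ on } S,\qquad \varphi^\pm(x+tv)=\varphi^\pm(x)\pm at\quad(x\in\mathbb R^n,\ t\in\mathbb R). \tag{3.1}
$$
Then $\frac12(\varphi^+-\varphi^-)$ belongs to $\mathrm{DC}(1)$, vanishes on $S$, and has slope $a$ along $v$ everywhere. Ambiguity is preserved when $a$ is decreased or $v$ is replaced by $-v$.

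**Lemma 2 (Finite criterion).** *Let $S$ be finite. Suppose that numbers $c_s$ and vectors $g_s^\pm\in B$ satisfy*
$$
v^\top g_s^\pm=\pm a,\qquad c_{s'}\ge c_s+(g_s^\pm)^\top(s'-s)\quad(s,s'\in S). \tag{3.2}
$$
*Then $S$ is $(v,a)$-ambiguous, with*
$$
\varphi^\pm(x):=\sup_{s\in S}\{c_s+(g_s^\pm)^\top(x-s)\}. \tag{3.3}
$$

*Proof.* Every affine piece is $1$-Lipschitz and has slope $\pm a$ along $v$. By (3.2), both functions equal $c_s$ at $s$. $\square$

For a finite set $S$ and *weights* $c\in\mathbb R^S$, define
$$
P_s:=\{g\mid g^\top(s'-s)\le c_{s'}-c_s\ \text{ for all } s'\in S\},\qquad C_s:=P_s\cap B.
$$
The *cell* $C_s$ consists of those $g\in B$ for which $s$ attains the maximum in
$$
\Gamma(g):=\max_{s\in S}(g^\top s-c_s).
$$
The cells are convex, cover $B$, and overlap in null sets. The following is the existence theorem of semi-discrete optimal transport [3].

**Lemma 3 (Cells of prescribed volume).** *For every positive probability vector $\nu$ on $S$, there are weights with $\mu(C_s)=\nu_s$ for all $s$.*

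*Proof.* The convex function $\Phi(c):=\int_B\Gamma\,d\mu+\sum_s\nu_sc_s$ does not change when a constant is added to all weights. If $\min_sc_s=0$, then $\Phi(c)\ge\sum_s\nu_sc_s-\max_s\|s\|$. Hence $\Phi$ has a minimizer. For each $c$, the maximum defining $\Gamma$ is attained uniquely almost everywhere. Dominated convergence gives $\partial\Phi/\partial c_s=\nu_s-\mu(C_s)$, which vanishes at the minimizer. $\square$

### 3.2 Averaging over Parallel Hyperplanes

Lemma 2 applies directly if every cell meets both hyperplanes $v^\top g=\pm a$. This cannot be expected when there are many more than $2^n$ cells. To reach such sets, we average over all hyperplanes orthogonal to $v$.

Fix $v$ and $w,\eta\in(0,1]$. Given weights, call $s\in S$ **$(w,\eta)$-good** if $C_s$ contains a set $z+K$, with $K=-K$ compact and convex, such that
$$
h_K(v)\ge w,\qquad h_K\big(v-\tau(s'-s)\big)\ge\eta\quad(s'\in S,\ \tau\in\mathbb R). \tag{3.4}
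$$
The set $K$ may have empty interior. As in Lemma 1(i), it lies in $B$.

**Proposition 1 (Averaging principle).** *Let $S$ be finite. Suppose that, for every positive probability vector $\nu$ on $S$, there are weights whose $(w,\eta)$-good points have $\nu$-mass at least $\frac12$. Then (3.2) has a solution with $a=w\eta/18$.*

*Proof.* **Step 1: a convex function that is constant along $v$.** Fix weights. For $|t|\le1$, define
$$
\Psi_t(x):=\max\{(g-tv)^\top x-\Gamma(g)\mid g\in B,\ v^\top g=t\},\qquad \Psi:=\frac12\int_{-1}^1\Psi_t\,dt .
$$
These functions are convex, $1$-Lipschitz, and constant along $v$. At $x=s$, the maximized expression is at most $c_s-t\,v^\top s$, with equality for $g\in C_s$. Therefore
$$
g\in C_s,\quad v^\top g=t\quad\Longrightarrow\quad g-tv\in\partial\Psi_t(s). \tag{3.5}
$$

Let $s$ be good. Put $w_s:=h_K(v)$, so that $w_s\ge\max\{w,\eta\}$. Choose $y_0\in K$ with $y_0^\top v=w_s$. For $|\theta|\le\frac12$ and $y\in K\cap v^\perp$, the point $z+\theta y_0+y/2$ lies in $C_s$. Its level $t=v^\top z+\theta w_s$ ranges over an interval $I$ of length $w_s$. By (3.5), for $t\in I$ and every $u$,
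$$
\Psi_t(s+u)\ge\Psi_t(s)+(z+\theta y_0-tv)^\top u+\tfrac12h_{K\cap v^\perp}(u).
$$
The integral of $\Psi_t$ over $[-1,1]\setminus I$ is convex, so it has a subgradient at $s$. Adding the two integrals, we find $p_s\in\partial\Psi(s)$ with
$$
\Psi(s+u)\ge\Psi(s)+p_s^\top u+\tfrac w4\,h_{K\cap v^\perp}(u)\qquad(u\in\mathbb R^n). \tag{3.6}
$$

**Step 2: the last term controls a linear function.** Put $q_s:=y_0/w_s$. Then $v^\top q_s=1$ and $\|q_s\|\le1/w$. Let $u=s'-s$ with $s'\in S$. By the minimax theorem,
$$
\rho:=h_{K\cap v^\perp}(u)=\min_{\tau\in\mathbb R}h_K(u-\tau v).
$$
The minimum is attained because $h_K(v)>0$. For a minimizing $\tau$, condition (3.4) and homogeneity give $\eta|\tau|\le\rho$. Hence
$$
|q_s^\top u|\le|\tau|+|q_s^\top(u-\tau v)|\le\rho/\eta+\rho/w_s\le2\rho/\eta .
$$
Together with (3.6), this yields
$$
\Psi(s')\ge\Psi(s)+p_s^\top(s'-s)+\frac{w\eta}8\,|q_s^\top(s'-s)|\qquad(s'\in S). \tag{3.7}
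$$
If $s$ is not good, (3.7) holds with $q_s=0$ and any $p_s\in\partial\Psi(s)$. In both cases, $\|p_s\|\le1$ and $v^\top p_s=0$.

**Step 3: averaging over the weights.** Only finitely many subsets of $S$ occur as sets of good points. By continuity, the hypothesis extends to all probability vectors $\nu$. The minimax theorem for finite games then gives a finitely supported distribution of weights under which every $s$ is good with probability at least $\frac12$.

Let $\bar\Psi,\bar p_s,\bar q_s$ be the expectations under this distribution. They satisfy (3.7), and $v^\top\bar q_s\ge\frac12$. Shrink each $\bar q_s$ so that $v^\top\bar q_s=\frac12$, which preserves (3.7). Now take
$$
c_s:=\frac89\bar\Psi(s),\qquad g_s^\pm:=\frac89\Big(\bar p_s\pm\frac{w\eta}8\,\bar q_s\Big).
$$
Then $\|g_s^\pm\|\le\frac89(1+\eta/8)\le1$, and (3.2) holds with $a=w\eta/18$. $\square$

### 3.3 Finite Sets

For $0<a<1$, define
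$$
M(n,a):=\max\Big\{\frac12\Big(\frac2{1+a}\Big)^{n/2},\ \frac13\Big(\frac1{144a}\Big)^{(n-1)/5}\Big\}.
$$

**Theorem 1 (Ambiguity of finite sets).** *Let $S\subset\mathbb R^n$ have at most $M(n,a)$ points. Then (3.2) has a solution, and so $S$ is $(v,a)$-ambiguous, for all $v$ in a set of $\sigma$-measure at least $\frac12$. Moreover, $M(n,a)\ge\frac13a^{-n/30}$.*

*Proof.* We may assume $N:=|S|\ge1$. By Lemma 3, choose weights with $\mu(C_s)=1/N$ for all $s$.

**Case 1: $N$ is at most the first term.** Let $E_s$ be the set of unit vectors $v$ with $h_{C_s}(v)\le a$. For $g\in C_s$ and $y\in[0,1]E_s$, we have $\|\frac12(g+y)\|^2\le(1+a)/2$. As in the concentration argument of [2], (F1) gives
$$
\sigma(E_s)\le N\Big(\frac{1+a}2\Big)^n .
$$
The $2N$ sets $\pm E_s$ therefore have total measure at most $\frac12$. For $v$ outside them, every cell contains a point with $v^\top g>a$ and a point with $v^\top g<-a$. By convexity, it contains points $g_s^\pm$ with $v^\top g_s^\pm=\pm a$. This is (3.2).

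**Case 2: $N$ is at most the second term.** Put
$$
w:=\tfrac12(4N^2)^{-1/n},\qquad \eta:=\tfrac14(32N^3)^{-1/(n-1)} .
$$
Fix $s$ and take $z+K\subset C_s$ from Lemma 1(i). By (F2), $\mu(K^\circ)\le2^nN$. If a unit vector has $h_K(v)<w$, then $[0,1]v\subset wK^\circ$. Such vectors thus have measure at most $N(2w)^n=1/(4N)$.

Next fix a vector $u$, and consider the unit vectors with $h_K(v-\tau u)<\eta$ for some $\tau$. To bound their measure, we may assume $h_K(u)=1$. Since $h_K(v)\le1$, we have $|\tau|\le1+\eta$, and so
$$
[0,1]v\subset[-1-\eta,1+\eta]u+\eta K^\circ .
$$
The right-hand side is covered by $\lceil(1+\eta)/\eta\rceil\le2/\eta$ translates of $2\eta K^\circ$. These vectors therefore have measure at most $8N(4\eta)^{n-1}=1/(4N^2)$.

Sum the first bound over $s$, and the second over $s$ and $u=s'-s$. Outside a set of measure $\frac12$, every point of $S$ is $(w,\eta)$-good. Proposition 1 applies, and
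$$
\frac{w\eta}{18}\ge\frac{(128N^5)^{-1/(n-1)}}{144}\ge\frac{(3N)^{-5/(n-1)}}{144}\ge a .
$$
Scaling the solution down gives (3.2) for $a$.

**The bound on $M$.** The function $t\mapsto\ln(2/(1+\mathrm e^{-t}))$ is concave, vanishes at $0$, and exceeds $2/3$ at $t=10$. It is therefore at least $t/15$ on $[0,10]$. So the first term of $M$ suffices when $a\ge\mathrm e^{-10}$. For smaller $a$, we have $144a\le\sqrt a$, and the second term is at least $\frac13a^{-n/20}$. $\square$

### 3.4 Unions of Affine Subspaces

A line contains infinitely many points, so a union bound over cells is no longer available. Instead, we show that a large cell can be thin only along its own subspace and a few differences of points. This lets us choose $v$ before the points and the weights.

**Theorem 2 (Ambiguity of unions of subspaces).** *Let $F_1,\dots,F_N\subset\mathbb R^n$ be affine subspaces of dimension at most $k$, where $k\ge1$. Put $\ell:=\lceil\log_2(4N)\rceil$. If*
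$$
4\ell(\ell+k+1)<n, \tag{3.8}
$$
*then $\bigcup_iF_i$ is $(v,10^{-5}/n)$-ambiguous for some unit vector $v$.*

*Proof.* Enlarge each $F_i$ to dimension $k$, and let $W_i$ be its direction space.

**Step 1: choice of $v$.** Consider the direction spaces of the affine hulls of at most $2\ell$ of the $F_i$. There are at most $N^{2\ell}\le2^{2\ell^2}$ such spaces, and each has dimension less than $2\ell(k+1)$. By Lemma 1(ii) and (3.8), some unit vector $v$ has distance more than $\frac12$ from all of them.

**Step 2: half of the mass lies in thick cells.** Let $S\subset\bigcup_iF_i$ be finite, and assign each point to one $F_i$ containing it. Given a positive probability vector $\nu$, choose weights with $\mu(C_s)=\nu_s$.

A *fibre* of $F_i$ is a set $A=y+W_i^\perp$ with $y\in W_i$. Call a point $s$ assigned to $F_i$ *thick* if, for some fibre $A$, the ball $B\cap A$ has radius more than $\frac12$ and $C_s$ occupies at least the fraction $1/(4N)$ of it.

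Suppose that $s\ne s'$ are both assigned to $F_i$. Then $s'-s\in W_i$, so a fibre meeting both $C_s$ and $C_{s'}$ satisfies $y^\top(s'-s)=c_{s'}-c_s$. Hence almost every fibre meets at most one cell assigned to $F_i$. By Lemma 1(ii), the fibres of radius at most $\frac12$ carry measure at most $2^{k-n/2}\le2^{-\ell}\le1/(4N)$. By Fubini's theorem, the cells of the non-thick points assigned to $F_i$ have total measure at most $1/(2N)$. Thus the thick points have $\nu$-mass at least $\frac12$.

**Step 3: a thick cell contains a ball of small codimension.** Let $s\in F_i$ be thick, with fibre $A_0$. Let $R>\frac12$ be the radius of $B\cap A_0$, and put $m:=n-k$ and $r:=1/(4\mathrm e\sqrt n)$. We construct affine subspaces $A_0\supset A_1\supset\cdots$ with $\dim A_j=m-j$. Let $V_j$ be the volume of $C_s\cap A_j$ within $A_j$, and let $z_j$ be its centroid.

If $B(z_j,r)\cap A_j\subset P_s$, stop. Otherwise, the inequality of $P_s$ belonging to some point $s_{j+1}$ fails somewhere in this ball, although it holds on $C_s\cap A_j$. The projection of $s_{j+1}-s$ onto the direction space of $A_j$ is then nonzero. Its normalization $u$ satisfies $u^\top(g-z_j)\le r$ on $C_s\cap A_j$.

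By (F3), the part of $C_s\cap A_j$ in the slab $0\le u^\top(g-z_j)\le r$ has volume at least $V_j/\mathrm e$. Hence some hyperplane $A_{j+1}$ of $A_j$, orthogonal to $u$, has
$$
V_{j+1}\ge V_j/(\mathrm er)=4\sqrt n\,V_j .
$$
Since $B\cap A_j$ has radius at most $R$, Lemma 1(iii) gives
$$
(4\sqrt n)^j\,\frac{\omega_mR^m}{4N}\le V_j\le\omega_{m-j}R^{m-j}\le(2\sqrt n)^j\omega_mR^m .
$$
Thus $2^j\le4N$. As $m>\ell+1$, the construction stops at some $j\le\ell$. At that moment the direction space of $A_j$ is $U^\perp$, where
$$
U:=W_i+\operatorname{span}\{s_1-s,\dots,s_j-s\}.
$$

**Step 4: thick points are good.** Halving the weights halves every polyhedron $P_s$. For the halved weights, the cell of $s$ contains $z_j/2+K$, where $K:=B(0,r/2)\cap U^\perp$. This set has $h_K(y)=\frac r2\operatorname{dist}(y,U)$.

For any $s'\in S$, the space $U+\mathbb R(s'-s)$ lies in the direction space of the affine hull of at most $j+2\le2\ell$ of the subspaces. By Step 1, condition (3.4) holds with $w=\eta=r/4$. Proposition 1 shows that $S$ is $(v,a)$-ambiguous with $a=r^2/288\ge10^{-5}/n$.

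**Step 5: passage to the limit.** Take increasing finite sets whose union is dense in $\bigcup_iF_i$. Normalize the corresponding pairs $\varphi^\pm$ to vanish at a fixed point of the first set. By the Arzelà–Ascoli theorem, a subsequence of pairs converges locally uniformly. The limits are convex and $1$-Lipschitz, and they satisfy (3.1) on $\bigcup_iF_i$. $\square$

## 4 Lower Bounds for Derivative-Free Methods

### 4.1 Methods Using Function Values

**Theorem 3 (Exponential cost of function values).** *Let $0<\varepsilon<L$ and $\Delta>\delta L$. A deterministic method that solves (G) with $T$ values has $T\ge M(n,\varepsilon/L)$. One that solves (S) with $T$ values has*
$$
T+2\ \ge\ M(n,\varepsilon/L)\ \ge\ \frac13\Big(\frac L\varepsilon\Big)^{n/30}.
$$

*Proof.* Consider (S), and suppose $T+2<M(n,\varepsilon/L)$. By continuity, $T+2\le M(n,a)$ for some $a\in(\varepsilon/L,1)$. Run the method on the zero function. Let $S$ consist of its queries, the point $x_0$, and its output $\hat x$. Take $v$ and $\varphi^\pm$ from Theorem 1, and define
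$$
F:=\tfrac L2(\varphi^+-\varphi^-),\qquad f:=\max\{F,-\Delta\}=\max\{\tfrac L2\varphi^+,\tfrac L2\varphi^--\Delta\}-\tfrac L2\varphi^- . \tag{4.1}
$$
Then $f\in\mathrm{DC}(L)$, $f=0$ on $S$, and $f(x_0)-\inf f\le\Delta$. By induction on the queries, the method behaves on $f$ as on the zero function, so it returns $\hat x$.

On the open ball of radius $\Delta/L>\delta$ about $\hat x$, we have $f=F$. Since $F(x+tv)=F(x)+aLt$, every $g\in\partial_\delta f(\hat x)$ satisfies $v^\top g=aL>\varepsilon$. The output is therefore wrong.

For (G), suppose $T<M(n,\varepsilon/L)$, choose $a$ in the same way, and let $S$ consist of the queries only. The method returns the same vector $G$ for $F$ and $-F$. The subgradients of these functions lie in the hyperplanes $v^\top g=aL$ and $v^\top g=-aL$. The vector $G$ has distance at least $aL>\varepsilon$ from one of them. $\square$

**Remark 1 (The hard instance).** The function (4.1) is piecewise affine, and each component has $O(T)$ pieces. In particular, it is semismooth and semialgebraic. The method does not even find a value below $f(x_0)$. The constants are meaningful in practical dimensions: $M(1000,0.94)>2.05\cdot10^6$. So for $n=1000$, a budget of $2\cdot10^6$ evaluations, as used in [11], cannot guarantee the tolerance $0.94L$ on $\mathrm{DC}(L)$.

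Ding and Yuan [6, Theorem 2.3] solve (S) for every $L$-Lipschitz function with
$$
1+\Big(\frac{2\Delta}{\delta\varepsilon}+1\Big)\Big(1+\frac{4L}\varepsilon\Big)^n
$$
values. The next proposition gives a similar bound for (G). Hence, for $\varepsilon\le L/2$ and a fixed ratio $\Delta/(\delta L)>1$, both tasks have complexity $(L/\varepsilon)^{\Theta(n)}$.

**Proposition 2 (Grid search for a subgradient).** *Task (G) can be solved with $(13L/\varepsilon)^{2n}$ values.*

*Proof.* Put $\kappa:=4L/\delta$, $r:=\varepsilon\delta/(8L)$, and $\eta:=\varepsilon r/(10L)$. Take a maximal $\eta$-separated subset of $B(x,\delta)$ containing $x$. It has at most $(1+2\delta/\eta)^n\le(13L/\varepsilon)^{2n}$ points. Let $\hat y$ minimize $H(y):=f(y)+\frac\kappa2\|y-x\|^2$ over this set, and return $\kappa(x-\hat y)$.

From $H(\hat y)\le H(x)$ we get $\|\hat y-x\|\le\delta/2$. The function $H$ is $5L$-Lipschitz on the ball, so $H(\hat y)$ exceeds its minimum there by at most $5L\eta=\varepsilon r/2$. Ekeland's principle [7] gives $y'\in B(\hat y,r)$ that minimizes $H+\frac\varepsilon2\|\cdot-y'\|$ over $B(x,\delta)$. This point is interior, so $\operatorname{dist}(\kappa(x-y'),\partial f(y'))\le\varepsilon/2$. Finally, $\kappa\|y'-\hat y\|\le\varepsilon/2$. $\square$

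### 4.2 Methods Using Exact Line and Subspace Searches

**Theorem 4 (Cost of subspace queries).** *Let $\Delta>\delta L$ and $k\ge1$. Let $m\le n$ be a positive integer with $m<10^{-5}L/\varepsilon$. A deterministic method that solves (G) or (S) with $T$ calls to the $k$-subspace oracle has*
$$
T+2\ \ge\ \tfrac18\,2^{\min\{\sqrt{m/8},\ m/(16k)\}} .
$$

*Proof.* Put $\ell:=\lceil\log_2(4T+8)\rceil$, and suppose $4\ell(\ell+k+1)<m$. Run the method on the zero function. Project the queried subspaces onto the first $m$ coordinates. For (S), include $x_0$ and the output.

Apply Theorem 2 in $\mathbb R^m$ with $N=T+2$, and compose the resulting functions with the projection. This gives (3.1) on the union of the original sets, with $a=10^{-5}/m>\varepsilon/L$. The functions $\pm F$ and $f$ of (4.1) vanish on every queried subspace, so the proof of Theorem 3 gives a contradiction.

Hence $4\ell(\ell+k+1)\ge m$. If $\ell\ge k+1$, this gives $8\ell^2\ge m$. Otherwise it gives $16k\ell\ge m$. The claim follows from $2^\ell\le8(T+2)$. $\square$

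For example, take $\Delta=2\delta L$ and $\varepsilon=10^{-6}L/n$. Then $O(n^4)$ subgradient calls suffice by Theorem 6 below. A method that sees $f$ on whole lines needs $2^{\Omega(\sqrt n)}$ lines.

### 4.3 Consistency of Discrete Gradients

The hard functions above depend on the budget of the method. We now construct a single function that defeats a given discrete gradient at arbitrarily small scales.

A **DG scheme with $N$ evaluations** is a deterministic procedure with input $y\in\mathbb R^n$ and $\lambda>0$. It evaluates $f$ at no more than $N$ adaptively chosen points of $B(y,\rho(\lambda))$, where $\rho(\lambda)\to0$ as $\lambda\to0$, and it returns a vector $G_f(y,\lambda)$. With its other parameters fixed, the discrete gradient of [4, 11] is such a scheme with $N=n+2$. By outer semicontinuity of $\partial f$, assumption (A2) of [11] implies
$$
\operatorname{dist}(G_f(y,\lambda),\partial f(x))\to0\qquad\text{as } y\to x,\ \lambda\to0. \tag{4.2}
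$$

**Theorem 5 (No consistent scheme exists).** *Let $n\ge3$ and $N\le M(n-1,a)$, which holds for any given $N$ when $a$ is small enough. For every DG scheme with $N$ evaluations, there are $f\in\mathrm{DC}(2)$, a unit vector $v$, and sequences $y_j\to0$ and $\lambda_j\to0$ such that*
$$
v^\top g=a\ \text{ for all } x\in\mathbb R^n,\ g\in\partial f(x),\qquad v^\top G_f(y_j,\lambda_j)\le0\ \text{ for all } j .
$$
*In particular, (4.2) fails at $x=0$.*

*Proof.* For $j\ge1$, put $t_j:=2^{-j}$ and $y_j:=t_je_1$. Choose $\lambda_j\to0$ with $\rho(\lambda_j)\le t_j^2/100$. Let $S_j$ be the query set on input $(y_j,\lambda_j)$ for the zero function. We may assume that it is nonempty. The sets $S_j$ are disjoint. Let $\Pi$ be the orthogonal projection onto $e_1^\perp$.

By Theorem 1 in $e_1^\perp$, each $\Pi S_j$ is $(v,a)$-ambiguous for a set of unit vectors $v\perp e_1$ of measure at least $\frac12$. Some $v$ belongs to infinitely many of these sets. Keep only those indices. After passing to a further subsequence and possibly changing the sign of $v$, we also have $v^\top G_0(y_j,\lambda_j)\le0$.

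Let $\varphi_j^\pm$ be the corresponding functions on $e_1^\perp$, normalized to vanish at one point of $\Pi S_j$. We join them using the tangent planes $\alpha_j(x):=2t_jx_1-t_j^2$ of the function $x_1^2$. For $s\in S_j$, choose $\hat g_s^\pm\in\partial\varphi_j^\pm(\Pi s)$ and set
$$
c_s:=\varphi_j^+(\Pi s)+\alpha_j(s),\qquad g_s^\pm:=\hat g_s^\pm+2t_je_1 .
$$
Then $\|g_s^\pm\|\le2$ and $v^\top g_s^\pm=\pm a$. The inequality in (3.2) holds within each $S_j$.

Now let $s\in S_j$ and $s'\in S_i$ with $i\ne j$, and put $t:=\max\{t_i,t_j\}$. We have
$$
c_{s'}-c_s-(g_s^\pm)^\top(s'-s)=(t_i-t_j)^2+2(t_i-t_j)(s_1'-t_i)+\varphi_i^+(\Pi s')-\varphi_j^+(\Pi s)-(\hat g_s^\pm)^\top\Pi(s'-s).
$$
The first term is at least $t^2/4$. Each of the other four has absolute value at most $2t^2/100$. So (3.2) holds on all of $S:=\bigcup_jS_j$.

The set $S$ and the numbers $c_s$ are bounded. Hence (3.3) defines convex $2$-Lipschitz functions that satisfy (3.1). The function $f:=\frac12(\varphi^+-\varphi^-)$ has slope $a$ along $v$ and vanishes on every $S_j$. Therefore $G_f(y_j,\lambda_j)=G_0(y_j,\lambda_j)$, which proves the claim. $\square$

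**Remark 2.** Theorem 5 does not contradict the convergence theorems of [4, 11], which assume consistency. It shows that no change of formula, within any bounded budget, makes this assumption true for all DC functions.

## 5 Computation of a Goldstein Stationary Point from Component Values

We now assume that one call returns both $\varphi(y)$ and $\psi(y)$. This includes the case where $f$ is a black box and $\psi$ is known. The purpose of this section is to show that the lower bounds come from hiding the decomposition, and its ingredients are largely known. Nested scales appear in [4, 17], and second differences are used to control finite-difference errors in [1, 15]. The outer loop follows [20, 22, 12].

### 5.1 A Certified Discrete Gradient

For a unit vector $d$ and $h>0$, put $\chi:=\varphi+\psi$ and
$$
\beta(y,d,h):=\frac{\varphi(y)-\varphi(y-hd)}h-\frac{\psi(y+hd)-\psi(y)}h,
$$
$$
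\kappa(y,d,h):=\frac{\chi(y+hd)-2\chi(y)+\chi(y-hd)}h .
$$
If $p$ is a subgradient of a convex function at $y'$, then $d^\top p$ lies between the backward and forward difference quotients at $y'$. Apply this to $\varphi$ and $\psi$, and use the Lipschitz bounds to move the quotients from $y'$ to $y$. For $\|y'-y\|\le\rho$ and $g\in\partial f(y')$, we obtain
$$
\beta(y,d,h)-\frac{2L\rho}h\ \le\ d^\top g\ \le\ \beta(y,d,h)+\kappa(y,d,h)+\frac{2L\rho}h . \tag{5.1}
$$

**Algorithm 1 (Certified discrete gradient).** The input is a point $x$, a radius $r>0$, and an accuracy $\eta\in(0,L)$. Set $y:=x$, $h:=r$, and $J:=\lceil\log_2(4\sqrt nL/\eta)\rceil$. For $i=1,\dots,n$:

1. Repeat $J$ times: halve $h$, and then replace $y$ by the point of $\{y-he_i,\ y,\ y+he_i\}$ with the smallest value of $\kappa(\cdot,e_i,h)$.
2. Set $G_i:=(f(y+he_i)-f(y))/h$, and then replace $h$ by $2^{-J}h$.

Return $G$ and $y$.

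**Lemma 4 (Accuracy of Algorithm 1).** *The algorithm makes $O(n\log(nL/\eta))$ calls. Its output satisfies $y\in B(x,r)$ and $\|G-g\|\le\eta$ for every $g\in\partial f(y)$.*

*Proof.* Each repetition needs a bounded number of calls, and the balls $B(y,h)$ are nested. Direct expansion gives
$$
2\kappa(y,d,2h)=\kappa(y-hd,d,h)+2\kappa(y,d,h)+\kappa(y+hd,d,h).
$$
So every repetition at least halves $\kappa$. Initially $\kappa\le2L$, and hence $\kappa\le2^{1-J}L$ when $G_i$ is computed. By convexity, $G_i\in[\beta,\beta+\kappa]$. All later points lie within $2^{-J}h$ of the current one. Thus (5.1) gives $|G_i-g_i|\le2^{2-J}L\le\eta/\sqrt n$. $\square$

### 5.2 The Descent Method

**Algorithm 2 (Descent with certified discrete gradients).** Set $x:=x_0$, $m:=\lceil32L/\varepsilon\rceil$, and $h:=\delta/m$.

1. Compute $g$ by Algorithm 1 with input $(x,\delta,\varepsilon/8)$.
2. If $\|g\|\le7\varepsilon/8$, return $x$. Otherwise set $d:=-g/\|g\|$.
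3. If $f(x+\delta d)\le f(x)-\delta\varepsilon/8$, replace $x$ by $x+\delta d$ and go to Step 1.
4. Put $z_i:=x+ihd$, and choose $i\in\{0,\dots,m-1\}$ maximizing $\beta(z_i,d,h)$. Compute $g'$ by Algorithm 1 with input $(z_i,h/m,\varepsilon/8)$. Replace $g$ by the shortest vector in $[g,g']$ and go to Step 2.

**Theorem 6 (Polynomial complexity with component values).** *Algorithm 2 solves (S) with*
$$
O\Big(\Big(1+\frac\Delta{\delta\varepsilon}\Big)\frac{L^2}{\varepsilon^2}\Big(\frac L\varepsilon+n\log\frac{nL}\varepsilon\Big)\Big)
$$
*calls. If a call instead returns $f(y)$ and an arbitrary element of $\partial f(y)$, the same bound holds without the term $n\log(nL/\varepsilon)$.*

The second statement is the bound of [12, Theorem 6.6], which is stated there for a directional subgradient oracle.

*Proof.* All balls passed to Algorithm 1 lie in $B(x,\delta)$. By Lemma 4, $g$ and $g'$ are always within $\varepsilon/8$ of the convex set $\partial_\delta f(x)$. So the output is correct, and $\|g\|,\|g'\|\le2L$. Step 3 succeeds at most $8\Delta/(\delta\varepsilon)$ times.

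In Step 4, telescoping and the failure of Step 3 give
$$
\frac1m\sum_{i=0}^{m-1}\beta(z_i,d,h)\ \ge\ \frac{f(x+\delta d)-f(x)}\delta-\frac{2L}m\ \ge\ -\frac{3\varepsilon}{16}.
$$
By (5.1), every subgradient on the selected ball $B(z_i,h/m)$ has inner product at least $-\varepsilon/4$ with $d$. Hence $d^\top g'\ge-3\varepsilon/8$, which implies $g^\top g'\le\|g\|^2/2$. With $t:=\|g\|^2/(32L^2)$, we get
$$
\|g+t(g'-g)\|^2\le(1-t)\|g\|^2+16L^2t^2=\|g\|^2\Big(1-\frac{\|g\|^2}{64L^2}\Big).
$$
So each execution of Step 4 increases $\|g\|^{-2}$ by at least $1/(64L^2)$. There are therefore $O(L^2/\varepsilon^2)$ executions at each $x$, and each costs $O(m+n\log(nL/\varepsilon))$ calls.

With a subgradient oracle, take $g\in\partial f(x)$ in Step 1. In Step 4, query $z_0,\dots,z_{m-1}$ and let $g'$ be the answer with the largest inner product with $d$. The same estimates apply. $\square$

## 6 Conclusions

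On DC functions with Lipschitz components, deterministic methods have dimension-free complexity with subgradients and complexity $(L/\varepsilon)^{\Theta(n)}$ with function values. Exact line searches still leave a superpolynomial gap, and for $n\ge3$ no deterministic discrete gradient with a bounded budget is consistent on the class. A derivative-free method with a polynomial worst-case guarantee must therefore use randomization, a smaller class of objectives, or further information such as the values of the components.

Three questions remain. As $\varepsilon/L\to0$, our lower bound for (S) has exponent $(n-1)/5$, and we have not determined the exact exponent. We do not know whether $\sqrt n$ can be replaced by $n$ for line queries. Finally, Algorithm 1 uses exact values at exponentially small spacings, and we have not studied its cost at limited precision.
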